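# Sharp sensitivity bounds for fixed-margin matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a binary matrix is tested against the uniform distribution on matrices with the same row and column sums, a recording error changes the null distribution as well as the test statistic. We ask how far the null distribution can move, as measured by the expected number of differing entries under an optimal coupling. We show that one error moves it by at most $64h$, where $h$ is the largest integer such that $h$ columns have sum at least $h$. Perfectly nested matrices attain this order. The worst case is thus of order $\sqrt c$ for matrices with $c$ ones, and of order $b$ for column sums at most $b$, however large the matrix. For sparse margins, and for regular margins of every density, the distance is bounded by an absolute constant.

## 1. A motivating example

A co-occurrence matrix records which species (rows) have been found in which habitats (columns). Following Connor and Simberloff (1979), it is usually tested for structure by comparison with a uniformly random binary matrix having the same row and column sums. Surveys are imperfect, however, and a species may go unseen. Miller and Harrison (2013), who gave an exact sampler for this null distribution, studied such errors in an appendix. They changed up to ten zeros to ones in Darwin's finch data, ran a new simulation for each altered matrix, and found that the $p$-value usually remained small.

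The new simulations were needed because an error changes the margins, and hence the null distribution itself. One might hope that a single error could always be absorbed by changing a few entries of each null matrix. Table 1 indicates why this is false.

**Table 1.** (a) A perfectly nested matrix. (b) The same matrix with one error. (c) Another matrix with the margins of (b).

$$
\text{(a)}\ \begin{pmatrix}0&0&0&0\\1&0&0&0\\1&1&0&0\\1&1&1&0\end{pmatrix}\qquad
\text{(b)}\ \begin{pmatrix}0&0&0&1\\1&0&0&0\\1&1&0&0\\1&1&1&0\end{pmatrix}\qquad
\text{(c)}\ \begin{pmatrix}1&0&0&0\\0&1&0&0\\1&0&1&0\\1&1&0&1\end{pmatrix}
$$

Matrix (a) is the only one with its margins. There are 13 matrices with the margins of (b). They differ from (a) in $51/13$ entries on average, and (c) differs in seven. For the $k\times k$ version of this staircase, the average is at least $4k/5$.

So one error can set off a long chain of compensating changes. How long can the chain be, and which features of the margins control it? We determine the worst case up to a constant factor. It is governed by the size of the largest square that fits under the sorted column sums, and no margins do more than a constant factor worse than a staircase of that size.

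## 2. Overview

Let $U(p,q)$ be the uniform distribution on $m\times n$ binary matrices with row sums $p$ and column sums $q$. We call $(p,q)$ *feasible* if such a matrix exists. Write $|A-A'|$ for the number of entries in which $A$ and $A'$ differ. Distributions with different margins have disjoint supports, so total variation says nothing about them. We use instead the Wasserstein distance
$$
W(\mu,\mu')=\min \mathbb E|X-X'|=\max_f\,(\mathbb E_\mu f-\mathbb E_{\mu'}f).
$$
The minimum is over couplings of $X\sim\mu$ and $X'\sim\mu'$. The maximum is over *Lipschitz* functions, meaning those with $|f(A)-f(A')|\le|A-A'|$.

For a nonnegative integer vector $q$, let $h(q)$ be the largest $h$ such that at least $h$ entries of $q$ are at least $h$. This is the side of the Durfee square of $q$. For the column sums of a matrix with $c$ ones,
$$
h(q)\le\min\{m,\ n,\ \max_l q_l,\ \sqrt c\,\}.
$$
Our main result says that $U(p,q)$ is Lipschitz in the margins, with a constant of order $h(q)$. It assumes nothing about the row sums. In particular, bounded column sums, the condition under which the Miller–Harrison algorithm takes polynomial time, also guarantee bounded sensitivity.

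Section 3 explains the idea and states the results, and Section 4 gives applications. Section 5 proves the general bound, and Section 6 proves the constant bounds. The staircase is analyzed in the Appendix.

### 2.1. Previous work

Most work on perturbed margins concerns the *number* of matrices. The P-stability condition of Jerrum and Sinclair (1990) asks that a small perturbation increase this number by at most a polynomial factor. The strong stability of Amanatidis and Kleer (2020) asks that each perturbed matrix be close to some unperturbed one. Neither is a statement about coupling the uniform distributions. Erdős et al. (2021) studied the staircase as an example of instability, and our lower bound uses their description of its perturbations by paths. Fu, Qin and Wang (2026) bounded the spectral gap of the swap chain for all margins, which concerns one distribution at a time.

There are also deterministic analogues of our question. Granot and Veinott (1985) described how a minimum-cost flow responds to a local change. Lyu and Mukherjee (2024) proved that the maximum entropy table is Lipschitz in its margins, under a tameness assumption.

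The closest probabilistic result we know is that of Chen and Gu (2023). They bound Wasserstein distances for degree-constrained random subgraphs by following a disagreement from vertex to vertex. Their bound depends on the maximum degree of the host graph, and it requires degree zero to be permitted at every vertex, which excludes fixed margins.

We combine their recursion with the covering property of strongly Rayleigh measures [Feder and Mihail (1992), Borcea, Brändén and Liggett (2009), Pemantle and Peres (2014)]. These ideas alone give $W\le2\min(m,n)$ for one error (Lemma 5.3). This is the best general bound that we know how to obtain from earlier tools, and we claim no novelty for it. Our contribution is a way of stopping the recursion early, so that the dimensions disappear from the bound. The spare row used for this purpose is reminiscent of the holes in the permanent algorithm of Jerrum, Sinclair and Vigoda (2004).

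## 3. Main results

### 3.1. Idea of the coupling

Suppose that row $i$ has a surplus of one. We can reveal this row in both matrices so that the two versions differ in a single cell. The surplus then passes to a column, which we reveal in turn, and so on. Unfortunately, this process may wander through most of the matrix.

To stop it, add a *spare row* containing a single one. Moving a randomly chosen one from row $i$ into the spare row produces a uniform extended matrix, conditioned on row $i$ having a zero in the column of the spare one. Let $\theta_i$ be the probability that this condition fails for an unconditioned extended matrix. There are two cases.

- If $\theta_i$ is small, removing the conditioning costs only a small fraction of the worst-case distance. Such a term can be moved to the other side of the final inequality.
- If $\theta_i$ is large, we reveal row $i$. When the column sums are at most $b$, the $\theta_i$ add up to less than $b$. Revealing row $i$ uses up $\theta_i$ of this budget on average, so the expected number of such steps is $O(b)$.

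A few large columns can be tolerated by forbidding the spare one to lie in them, since each is revealed at most once.

### 3.2. Bounds

We allow *structural zeros*, that is, cells required to be zero. In that case $U(p,q)$ and feasibility refer to the matrices respecting them, and $z_l$ is their number in column $l$. For two feasible pairs of margins, put
$$
\Delta=\tfrac12\big(\|p-p'\|_1+\|q-q'\|_1\big),\qquad W=W\big(U(p,q),U(p',q')\big).
$$
Changing $d$ entries of a matrix gives $\Delta\le d$. Let $q\vee q'$ denote the entrywise maximum.

**Theorem 3.1 (General bound).** *Let $b,t\ge0$ be integers. If all but at most $t$ columns satisfy $\max(q_l,q'_l)+z_l\le b$, then*
$$
W\le(56b+8t)\,\Delta .
$$
*In particular, $W\le 64\,h\big((q\vee q')+z\big)\,\Delta$.*

The second statement follows by taking $b=t=h$, since at most $h$ entries of a vector exceed its value of $h$. Rows and columns may of course be interchanged. The next two theorems concern matrices without structural zeros.

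**Theorem 3.2 (Sharpness).** *For positive integers $m,n,a,b,c$, let $\kappa=\min\{m,n,a,b,\lfloor\sqrt c\rfloor\}$. Consider pairs of $m\times n$ matrices that differ in one entry and have row sums at most $a$, column sums at most $b$, and at most $c$ ones. The largest distance $W$ between the null distributions of such a pair satisfies*
$$
\tfrac45\kappa\le W\le64\kappa .
$$

The upper bound is Theorem 3.1, applied to the matrices or their transposes. The lower bound is proved in the Appendix. In two broad situations, much more is true.

**Theorem 3.3 (Bounded sensitivity).** *Let $a$ be the largest entry of $p\vee p'$, let $b$ be the largest entry of $q\vee q'$, and let $c=\sum_i\min(p_i,p_i')$.*

1. *If $14ab\le c$, then $W\le10\Delta$.*
2. *If $a\le 2n/3$ and all entries of $q$ and $q'$ are at least $(1-10^{-4})b$, then $W\le C\Delta$ for an absolute constant $C$.*

Part (2) and Theorem 3.1 together show that if $a\le2n/3$ and all column sums are within $\delta$ of each other, then $W=O((1+\delta)\Delta)$. Exchanging zeros and ones when necessary, we find that one error moves the null distribution of a regular square matrix by $O(1)$, at any density.

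These results do not determine $W$ for every individual pair of margins. Nor do they cover nonnegative integer tables.

## 4. Applications

### 4.1. Errors in zero–one tables

Let $A$ have margins $(p,q)$, and let $A'$ differ from it in at most $d$ entries. Adding $d$ ones raises $h$ by at most $\sqrt d$, since raising it by $e$ requires at least $e$ columns to gain at least $e$ each. So the two null distributions are within
$$
w=64d\,\big(h(q)+\sqrt d\,\big).
$$
Under the conditions of Theorem 3.3 we may instead take $w=O(d)$.

Suppose that $T/\lambda$ is Lipschitz, and let $G(x)$ be the probability that $T\ge x$ under $U(p,q)$. The null mean of $T$ moves by at most $\lambda w$. Applying Markov's inequality to an optimal coupling gives, for every $s>0$,
$$
G\big(T(A)+\lambda(d+s)\big)-\frac ws\ \le\ p\text{-value of }A'\ \le\ G\big(T(A)-\lambda(d+s)\big)+\frac ws .
$$
This holds for all such $A'$ at once, and involves only the null distribution of the observed matrix.

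For example, suppose that $T$, centered and divided by a scale $\sigma$, has a continuous limiting null distribution. If $\lambda w=o(\sigma)$, then even adversarial errors change the $p$-value by only $o(1)$. When $w=O(d)$, this is the same condition that one would impose if the null distribution did not move at all.

The constants are too large to replace simulation on small data. For the $13\times17$ finch matrix, $h(q)=8$, and Lemma 5.3 gives the better bound. The gain is for large matrices.

### 4.2. Directed networks and dependence between entries

A directed graph without loops is a square binary matrix with structural zeros on the diagonal. By Theorem 3.1, adding one edge moves the uniform distribution with given in- and out-degrees by at most $64(h+1)$ edges. Here $h$ may be computed from the new in-degrees or the new out-degrees.

Structural zeros also describe conditioning. Let $X\sim U(p,q)$, let $h=h(q)$, and fix a cell $e$. Conditioning on $X_e=1$ or on $X_e=0$ leaves margins with $\Delta=1$ on the other cells. Taking $b=h$ and $t=h+1$ shows that the two conditional distributions are within $64h+9$. Hence, for all feasible margins,
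$$
\sum_{e'}|\operatorname{Cov}(X_e,X_{e'})|\le(64h+9)\operatorname{Var}X_e .
$$

## 5. Proof of the general bound

### 5.1. Revealing a line

A *line* is a row or a column, and a cell is *allowed* if it is not a structural zero. Two feasible pairs of margins are *adjacent* if $\Delta=1$. They then differ in exactly two lines, by one in each.

Conditioning a uniform matrix on some entries leaves a uniform matrix with reduced margins. The conditioned cells are either deleted or declared structural zeros. To *reveal* a set of cells, we couple their values under $\mu$ and $\mu'$ and use
$$
W(\mu,\mu')\le\mathbb E\big[\#\{\text{revealed cells that differ}\}+W(\text{conditional laws of the other cells})\big].
$$

**Lemma 5.1 (Chains).** *Any two feasible pairs of margins are joined by $\Delta$ steps between adjacent pairs, with each intermediate margin lying between its initial and final values.*

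*Proof.* Take matrices $A,A'$ with the two margins, and form a directed graph on the lines. A cell that changes from 0 to 1 is an edge from its row to its column. A cell that changes from 1 to 0 is an edge in the other direction. Outdegree minus indegree is $p_i'-p_i$ at row $i$ and $q_l-q_l'$ at column $l$.

If $\Delta>0$, some directed path leads from a line where this quantity is positive to a line where it is negative. Changing the cells of $A$ on this path moves the two end margins one unit toward their targets and preserves all others. Repeat. ∎

A real polynomial is *stable* if it is nonzero whenever all variables have positive imaginary part. We use the following published facts.

- Differentiating a stable polynomial, identifying variables, or giving a variable a real value produces a stable polynomial or zero [Wagner (2011), Lemma 2.4]. In particular, this applies to taking coefficients.
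- If a distribution on $\{0,1\}^r$ has a stable generating polynomial, then increasing functions of disjoint sets of coordinates have nonpositive covariance [Borcea, Brändén and Liggett (2009), Theorem 4.9].
- If $\mathbb Ef(Y)\le\mathbb Ef(Y')$ for all increasing $f$, then $Y$ and $Y'$ can be coupled with $Y\le Y'$ [Strassen (1965)].

**Lemma 5.2 (Covering).** *If two adjacent pairs of margins differ in a line, the two random versions of that line can be coupled to differ in exactly one cell. Also, under any feasible margins, the entries of a line have a stable generating polynomial.*

*Proof.* By symmetry, suppose that the line is row $i$ and $p_i'=p_i+1$. Introduce variables $x_k$ for rows $k\ne i$, variables $y_l,s_l$ for columns, and a variable $\zeta$. The other differing line is either a row $k$ with $p_k'=p_k-1$ or a column $j$ with $q_j'=q_j+1$. Set $\xi=x_k$ or $\xi=y_j$, respectively. The product over allowed cells
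$$
(\zeta+\xi)\prod_{(k,l):\,k\ne i}(x_k+y_l)\prod_{(i,l)}(s_l+y_l)
$$
is stable. In its expansion, interpret the choice of $y_l$ from a cell's factor as a zero in that cell, and the other choice as a one.

Let $n_l$ be the number of allowed cells in column $l$. The coefficient of $\prod_{k\ne i}x_k^{p_k}\prod_l y_l^{\,n_l-q_l}$ is $\zeta G(s)+G'(s)$, where $G$ and $G'$ enumerate the matrices with the two margins according to their $i$th rows. This polynomial is stable, so the coordinate marked by $\zeta$ has nonpositive covariance with every increasing function of the row. Thus the rows can be coupled with $Y\le Y'$. Their sums differ by one, which proves the first claim.

Omitting the factor $\zeta+\xi$ shows that $G$ is stable. ∎

**Lemma 5.3 (Paths).** *If adjacent margins differ in lines $u$ and $v$, the two uniform matrices can be coupled to differ exactly on a path of distinct lines from $u$ to $v$, with changes alternating in sign. In particular, $W\le2\min(m,n)$.*

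*Proof.* Reveal $u$ using Lemma 5.2, and delete it. Let $w$ be the other line through the differing cell. If $w=v$, the remaining margins agree, and we take the remaining entries equal. Otherwise they are adjacent and differ in $w$ and $v$, and we use induction. Each line contains at most two cells of the path. ∎

### 5.2. The spare row

An *instance* consists of a set of allowed cells, a division of the columns into *ordinary* and *special* ones, and nonnegative integer vectors $p,q$ with
$$
\sum_l q_l=\sum_i p_i+1 .
$$
With $e_i$ denoting a unit vector, write
$$
U^i=U(p+e_i,q)\ \text{ for a row }i,\qquad U^l=U(p,q-e_l)\ \text{ for a column }l .
$$
A line is *available* if its margins are feasible. Any two adjacent pairs of margins give distributions $U^u,U^v$ of one instance: take the entrywise minimum of the row sums and the entrywise maximum of the column sums.

Suppose that some ordinary column is available. Add a row 0 with sum one, whose allowed cells are those in the ordinary columns, and draw a uniform extended matrix with column sums $q$. Let $L$ be the column containing the one in row 0, and let $\nu$ be the distribution of the other rows. Then
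$$
\nu=\sum_l\pi_lU^l,\qquad \pi_l=\mathbb P(L=l).
$$
Distances never count row 0. If we regard $U^u$ as having an empty row 0, its margins are adjacent to those of the extended matrix. So Lemma 5.2 applies to $\nu$ and $U^u$.

Call a cell *blocked* if it contains a one or is a structural zero. For $i\ne0$, let $Y_i$ indicate that $(i,L)$ is blocked, and put
$$
\theta_i=\mathbb E_\nu Y_i,\qquad\Theta=\sum_i\theta_i .
$$

**Lemma 5.4 (Columns).** *Suppose that $\nu$ exists and column $l$ is available. This column can be revealed under $\nu$ and $U^l$ so that one of the following occurs.*

1. *$L=l$, the two columns agree outside row 0, and the remaining conditional laws agree.*
2. *$L\ne l$, and the columns differ in one cell $(k,l)$ with $k\ne0$. The remaining laws are $\nu$ and $U^k$ for the instance obtained by deleting column $l$ and subtracting its entries under $\nu$ from $p$.*

*Proof.* By Lemma 5.2, we can arrange that the extended column under $\nu$ has one additional one, in some row $k$. The cases $k=0$ and $k\ne0$ give (1) and (2). ∎

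**Lemma 5.5 (Light rows).** *Suppose that $\nu$ exists. Let row $i$ be available, have no allowed cell in a special column, and satisfy $\theta_i\le1/7$. Let $K^*$ bound $W(\nu,U^l)$ for all available ordinary columns $l$. Let $D^*$ bound the distances $W(U^i,U^k)$, for available rows $i\ne k$, in all instances obtained by deleting an ordinary column and lowering entries of $p$. Then*
$$
W(\nu,U^i)\le1+\tfrac16\,(2+D^*+K^*).
$$

*Proof.* Draw a matrix from $U^i$ and delete a uniformly chosen one from row $i$. The result has distribution $\nu(\cdot\mid Y_i=0)$. Indeed, each matrix with $Y_i=0$ arises from exactly one matrix, by exactly one of its $p_i+1$ possible deletions. Hence, for Lipschitz $f$,
$$
|\mathbb E_{U^i}f-\mathbb E_\nu f|\le1+\frac{|\operatorname{Cov}_\nu(f,Y_i)|}{1-\theta_i}.
$$
Put $\theta_{il}=\mathbb E_{U^l}Y_i$, so that $\theta_i=\sum_l\pi_l\theta_{il}$. Conditioning on $L$ gives
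$$
\operatorname{Cov}_\nu(f,Y_i)=\sum_l\pi_l\Big[\operatorname{Cov}_{U^l}(f,Y_i)+\theta_{il}\big(\mathbb E_{U^l}f-\mathbb E_\nu f\big)\Big].
$$
The second term in brackets is at most $\theta_{il}K^*$ in absolute value. The first vanishes unless $(i,l)$ is allowed and both values of $X_{il}$ are possible.

In that case, consider $U^l$ conditioned on $X_{il}=1$ and on $X_{il}=0$. On the other cells their margins are adjacent, differing in row $i$ and column $l$. Reveal the rest of column $l$ using Lemma 5.2. This produces one more differing cell $(k,l)$, and leaves distributions $U^i,U^k$ of an instance with column $l$ deleted. The two conditioned laws are therefore within $2+D^*$, and
$$
|\operatorname{Cov}_{U^l}(f,Y_i)|\le\theta_{il}(1-\theta_{il})(2+D^*).
$$
Thus $|\operatorname{Cov}_\nu(f,Y_i)|\le\theta_i(2+D^*+K^*)$. Finally, $\theta_i/(1-\theta_i)\le1/6$. ∎

### 5.3. The budget

Fix $m,n,b,t$. Consider all instances with at most $m$ rows, at most $n$ columns, at most $t$ special columns, and $q_l+z_l\le b$ for each ordinary column. Only finitely many have an available line.

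Over this class, let $D$ be the maximum of $W(U^u,U^v)$ and let $K$ be the maximum of $W(\nu,U^u)$, whenever these distributions exist. (An empty maximum is zero.) Put
$$
B=1+\tfrac16\,(2+D+K).
$$

**Lemma 5.6 (Budget).** *Take an instance in this class for which $\nu$ exists, and let $s$ be its number of special columns. For every available line $u$,*
$$
W(\nu,U^u)\le14\Theta+2s+B+\eta_u,
$$
*where $\eta_u$ is $0$ for a row, $1$ for an ordinary column, and $-1$ for a special column.*

*Proof.* We use induction on the number of lines plus the number of allowed cells. Each reduced instance below remains in the class, and is determined by the entries revealed under $\nu$. Write $\Theta'$ for its value of $\Theta$. This is the conditional expectation, given those entries, of the number of blocked cells in column $L$ among the remaining rows.

*Case 1: $u$ is a column.* Reveal it using Lemma 5.4. If $L=u$, there is no cost. Otherwise we pay one and pass to a row of a smaller instance. The number of special columns falls by one if $u$ is special. Moreover,
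$$
\mathbb E\big[\Theta'\,I(L\ne u)\big]\le\Theta .
$$
The induction hypothesis gives the bound, with $\eta_u=1$ if $u$ is ordinary and $\eta_u=1-2=-1$ if it is special.

*Case 2: $u$ is a row $i$ with an allowed cell $(i,l)$ in a special column.* By Lemma 5.2, we can reveal this cell alone so that its value under $U^i$ is at least its value under $\nu$. Declare it a structural zero in the reduced instance. Then $\mathbb E\Theta'=\Theta$.

If the values agree, we pay nothing and are left with $\nu$ and $U^i$. Otherwise we pay one and are left with $\nu$ and $U^l$, where $\eta_l=-1$. In either event the induction hypothesis bounds the total by $14\Theta'+2s+B$. Take expectations.

*Case 3: $u$ is any other row $i$, and $\theta_i\le1/7$.* Lemma 5.5 gives $W(\nu,U^i)\le B$.

*Case 4: $u$ is any other row $i$, and $\theta_i>1/7$.* Reveal and delete the row using Lemma 5.2. The two versions differ in one cell, in an ordinary column $l$, and we are left with $\nu$ and $U^l$. Now $\mathbb E\Theta'=\Theta-\theta_i$, so
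$$
W(\nu,U^i)\le1+14(\Theta-\theta_i)+2s+B+1\le14\Theta+2s+B. \qquad ∎
$$

*Proof of Theorem 3.1.* By Lemma 5.1, it suffices to show that $D\le56b+8t$. Let $M=\max(K,t)$.

If $\nu$ exists, then $W(U^u,U^v)\le2K$ by the triangle inequality. If it does not, use the coupling of Lemma 5.3. Every line $w$ on the path is available, because performing only the changes up to $w$ turns a matrix from $U^u$ into one from $U^w$. So the path meets only special columns, and has at most $2t$ cells. In both cases the distance is at most $2M$. Thus
$$
D\le2M,\qquad B\le\tfrac43+\tfrac12M .
$$

Column $L$ has $q_L-1+z_L$ blocked cells outside row 0, so $\Theta\le b-1$. If $K>t$, Lemma 5.6 now gives
$$
M=K\le14(b-1)+2t+\tfrac43+\tfrac12M+1 .
$$
Since $M$ is finite, we may subtract $M/2$ from both sides. Whether or not $K>t$, we obtain
$$
K\le M\le28b+4t. \tag{5.1}
$$
Hence $D\le56b+8t$. ∎

## 6. Proof of bounded sensitivity

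By Lemma 5.1, it suffices to treat adjacent margins. In part (1) both totals are then at least $c$. In each part we obtain a contraction, iterate it while the hypothesis approximately persists, and finish with the general bound.

### 6.1. Sparse margins

*Proof of Theorem 3.3(1).* After transposing, assume that $1\le b\le a$.

We begin with a standard switching estimate, in the manner of McKay (1981). Consider uniform matrices with row sums at most $a$, column sums at most $b$, and at least $8ab$ ones. If $X_{il}=1$, there are at least $6ab$ ones $(k,j)$ with $X_{ij}=X_{kl}=0$. Each gives a swap that makes $X_{il}$ zero. A matrix with $X_{il}=0$ arises from at most $ab$ such swaps. Therefore
$$
\mathbb P(X_{il}=1)\le1/7. \tag{6.1}
$$

Consider instances of size at most $m\times n$, with no structural zeros and no special columns, such that
$$
\max_i p_i\le a,\qquad\max_l q_l\le b,\qquad\sum_l q_l\ge c-rb .
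$$
Let $K_r$ be the maximum of $W(\nu,U^i)$ over these instances and their available rows. Here $\nu$ exists whenever any line is available: if that line is a row, delete a one from it.

Deleting a column raises $r$ by at most one. So Lemma 5.4 bounds $W(\nu,U^l)$ by $1+K_{r+1}$ for every available column $l$.

For $r<6a$, each $U^l$ has at least $c-rb-1\ge8ab$ ones, and (6.1) gives $\theta_i\le1/7$. Apply Lemma 5.5 with $K^*=1+K_{r+1}$ and $D^*=2K_{r+1}$ to obtain
$$
K_r\le\tfrac32+\tfrac12K_{r+1}.
$$
By (5.1), $K_{6a}\le28b\le28a$. Hence
$$
K_0\le K_1\le3+2^{1-6a}\cdot28a\le4 .
$$
In the original instance, every $U^u$ is therefore within 5 of $\nu$, and any two are within 10 of each other. ∎

### 6.2. Nearly equal column sums

We use the following version of the martingale argument of Pemantle and Peres (2014).

**Lemma 6.1 (Variance).** *Let $X$ be uniform with column sums at most $b$, and let $F$ be a function of two of its columns. Suppose that $F$ changes by at most $\omega$ between any two possible values of these columns that differ by moving at most a single one within each column. Then $\operatorname{Var}F\le2b\omega^2$.*

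*Proof.* Expose the cells of the two columns one at a time. Given the past, suppose that the next cell $e$ can take both values. The two resulting margins on the unexposed cells are adjacent. By Lemma 5.3, the completed matrices can be coupled to differ on a path together with $e$. These cells form a cycle, which meets each column in zero or two cells.

The two conditional expectations of $F$ thus differ by at most $\omega$. The martingale increment has conditional variance at most
$$
\omega^2\operatorname{Var}(X_e\mid\text{past})\le\omega^2\,\mathbb E(X_e\mid\text{past}).
$$
Take expectations and sum over $e$. ∎

*Proof of Theorem 3.3(2).* Let $\varepsilon=10^{-4}$ and $r_0=\lfloor\varepsilon\min(n,b)\rfloor$. By Theorem 3.1, we may assume that $\min(n,b)$ exceeds any given absolute constant.

Let $D_r$ be the largest distance for adjacent margins with at most $m$ rows, between $n-2r$ and $n$ columns, row sums at most $2n/3$, and column sums in $[(1-\varepsilon)b-2r,\ b]$. We will show that
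$$
D_r\le5+\tfrac12D_{r+1}\qquad(r<r_0). \tag{6.2}
$$
Since $D_{r_0}\le64\min(n,b)$, this gives $D_0\le10+2^{-r_0}\cdot64\min(n,b)$, which is bounded by an absolute constant.

*Step 1: Reduce to two columns.* Reveal and delete, using Lemma 5.2, each row in which the original margins differ. This costs at most 2. Unless the remaining laws agree, they are distributions $\mu,\mu'$ whose margins differ only in two columns $l,j$. All their column sums lie in $[(1-3\varepsilon)b,\ b]$.

Label them so that the sums of columns $l,j$ are $(\alpha,\beta+1)$ under $\mu$ and $(\alpha+1,\beta)$ under $\mu'$, with $\delta=\alpha-\beta\ge0$. Then $\delta\le3\varepsilon b$.

*Step 2: Move a single one.* Under $\mu$, let $R$ count the rows with $(X_{il},X_{ij})=(0,1)$, and put
$$
\tau=\frac R{R+\delta}.
$$
(If $\delta=0$, then $R\ge1$ and $\tau=1$.) Draw a matrix with probability proportional to $\tau$. Choose one of its $R$ rows uniformly, and move that row's one from column $j$ to column $l$.

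The result has distribution $\mu'$. Indeed, every matrix in the support of $\mu'$ has $R+\delta\ge1$ preimages, all with the same $R$, and each contributes probability proportional to $1/(R+\delta)$. Consequently,
$$
W(\mu,\mu')\le2+\max_f\frac{|\operatorname{Cov}_\mu(F,\tau)|}{\mathbb E_\mu\tau},\qquad F=\mathbb E_\mu(f\mid\text{columns }l,j), \tag{6.3}
$$
where the maximum is over Lipschitz $f$.

Moving at most a single one in each of the two columns changes at most four cells, and changes the remaining margins with $\Delta\le2$. By Lemma 5.1, it changes $F$ by at most $4+2D_{r+1}$. It changes $R$ by at most 2. Lemma 6.1 therefore gives
$$
\operatorname{Var}F\le2b\,(4+2D_{r+1})^2,\qquad\operatorname{Var}R\le8b. \tag{6.4}
$$

*Step 3: Show that $\tau$ is nearly constant.* Condition on the set $J$ of ones in column $j$. At least $(1-2\varepsilon)n$ columns remain. Write $x_{ik}$ for their conditional cell probabilities.

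Fix a remaining column $k\ne l$. Given the entrywise sum of columns $l$ and $k$, the rows containing exactly one 1 are divided uniformly between them, subject to the column sums. So all the differences $x_{il}-x_{ik}$ have the same weak sign. Their total is the difference of the column sums, and hence
$$
\sum_{i\in J}(x_{il}-x_{ik})\le3\varepsilon b .
$$
Averaging over the remaining columns and using the bound on the row sums gives $\sum_{i\in J}x_{il}\le0.7|J|+3\varepsilon b$. Thus
$$
\mathbb E(R\mid J)\ge0.3(1-3\varepsilon)b-3\varepsilon b\ge b/4 .
$$

By Lemma 5.2, the conditional generating polynomial of $\sum_{i\in J}X_{il}=|J|-R$ has only real roots. Given $J$, the variable $R$ is therefore distributed as a sum of independent Bernoulli variables. Chernoff's bound gives
$$
\mathbb P(R\le b/8)\le e^{-b/32}.
$$
On $[b/8,\infty)$, the derivative of $x/(x+\delta)$ is at most $192\varepsilon/b$. Comparing $\tau$ with its value at $\mathbb ER$ and using (6.4), we obtain, for large $b$,
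$$
\operatorname{Var}\tau\le8b\Big(\frac{192\varepsilon}b\Big)^2+e^{-b/32}\le\frac1{128b},\qquad\mathbb E\tau\ge\frac12 .
$$

By Cauchy–Schwarz and (6.4), the last term of (6.3) is at most $(4+2D_{r+1})/4$. Adding the cost of Step 1 proves (6.2). ∎

## Appendix: The staircase

We prove the lower bound in Theorem 3.2. Let $A$ be the $k\times k$ matrix with $a_{il}=1$ exactly when $l<i$. Let $A'$ be obtained by changing entry $(1,k)$ to one. Order the lines as
$$
\text{row }1<\text{column }1<\text{row }2<\dots<\text{row }k<\text{column }k .
$$
For any binary matrix, direct the cells in which it differs from $A$ as in Lemma 5.1. Every edge then points upward in this order, so there are no directed cycles.

It follows that $A$ is the only matrix with its margins. It also follows that a matrix has the margins of $A'$ exactly when its edges form one increasing path from row 1 to column $k$. These paths correspond to the compositions of $2k-1$ into odd parts. The distance from $A$ is the number of parts.

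Let $F_r$ be the number of compositions of $r$ into odd parts, and let $S_r$ be their total number of parts. Either remove an initial part equal to 1, or reduce a larger initial part by 2. For $r\ge3$, this gives
$$
F_r=F_{r-1}+F_{r-2},\qquad S_r=S_{r-1}+S_{r-2}+F_{r-1},
$$
with $F_1=F_2=1$, $S_1=1$ and $S_2=2$.

We claim that $S_r\ge\frac25(r+1)F_r$. This is immediate for $r\le3$. For $r\ge4$, induction gives
$$
S_r\ge\tfrac25(r+1)F_r+\tfrac15\,(3F_{r-1}-4F_{r-2}),
$$
and the last term is positive because $F_{r-1}\ge\frac32F_{r-2}$.

The null distribution of $A$ is a point mass, so
$$
W=S_{2k-1}/F_{2k-1}\ge4k/5 .
$$
Both matrices have margins at most $k$ and at most $k^2$ ones. Taking $k=\kappa$ and adding empty rows and columns completes the proof. ∎
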